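# Approximate Reconstruction of Common Fixed Point Sets in ℓ_p^n, 1 ≤ p < ∞, p ≠ 2, from Polynomially Many Inexact Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study minimization on the common fixed point set of finitely many nonexpansive self-mappings of a real $L_p$ space, where $1\le p<\infty$ and $p\ne2$. We prove that approximate fixed points can be glued. If a function agrees, on any two cells of a finite partition, with an approximate fixed point at bounded distance, then it is itself an approximate fixed point. The estimate is of Hölder type, with a constant polynomial in the number of cells. For $m$ mappings of $\ell_p^n$, $n\ge3$, this gives an algorithm which uses $m(n/\varepsilon)^{C(p)}$ evaluations and tolerates errors of size $(\varepsilon/n)^{C(p)}$. It returns an explicit set which contains all common fixed points in the unit ball and consists of $\varepsilon$-approximate common fixed points. This set is cut out of the ball by constraints in two variables, which are linear if $p>1$. If the solution set is nonempty and lies in the ball, any lower semicontinuous objective, convex or not, can then be minimized globally, up to residual $\varepsilon$, with no further evaluations of the mappings. For $p=2$ and $p=\infty$ the same task requires exponentially many evaluations.

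## 1. Introduction

Banach's theorem [1] finds the fixed point of a strict contraction by iteration, and Ostrowski [2] showed that summable computational errors do not destroy the convergence. Butnariu, Reich and Zaslavski [3] carried this stability over to nonexpansive mappings whose exact orbits converge. The superiorization methodology uses the permitted errors deliberately, to lower an objective function while a feasible point is being sought.

Let $(X,\|\cdot\|)$ be a normed space and let $B(x,R)$ be the closed ball with center $x$ and radius $R$. A mapping $T:X\to X$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in X$. We call $\|x-Tx\|$ the residual of $x$. Given nonexpansive mappings $P_1,\dots,P_m:X\to X$, put
$$F_\varepsilon=\{x\in X:\ \|x-P_lx\|\le\varepsilon,\ l=1,\dots,m\},\qquad F=F_0 .$$
For $f:X\to\mathbb R$ and $K\subset X$, write $\inf(f,K)=\inf\{f(x):x\in K\}$.

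Our starting point is Zaslavski's paper [4] on the problem
$$f(x)\to\min,\qquad x\in F.\tag{1}$$
Extending a theorem of Censor and Zaslavski [5], it shows that a superiorized string-averaging method has vanishing residuals and obeys an alternative. Either the iterates have a minimizing subsequence, or they are eventually strictly Fejér monotone with respect to the nearly optimal points. Further alternatives of this kind are due to Barshad and Censor [6,7]. The feasibility results of [4] are proved in metric and normed spaces. Its optimization theorem, however, needs a Hilbert space and a convex objective, and it does not guarantee optimality. We ask what can be guaranteed for (1) in the most common non-Hilbert spaces.

In one respect these spaces allow much more than Hilbert spaces do. In $\ell_p^n$ with $1\le p<\infty$ and $p\ne2$, polynomially many inexact evaluations of the mappings produce an explicit set $K$ with
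$$F\cap B(0,1)\subset K\subset F_\varepsilon$$
(Theorem 2). One such set serves all objectives at once (Corollary 1). For $p=2$ and $p=\infty$, exponentially many evaluations are necessary (Theorem 3). The positive result rests on a quantitative gluing principle, valid in every real $L_p$ space with $1\le p<\infty$, $p\ne2$ (Theorem 1).

Recent work on fixed points in $\ell_p^n$ concerns the computation of one approximate fixed point of one mapping. Polynomial bounds on the number of evaluations were obtained by Chen, Li and Yannakakis [8] for $p=\infty$, and by Haslebacher, Lill, Schnider and Weber [9] for all $p$. A polynomial-time algorithm for fixed finite $p$ is given in [10], and lower bounds in [11]. These bounds are polynomial in $\log(1/\varepsilon)$. Ours is polynomial in $1/\varepsilon$, but it yields the whole solution set.

The rigidity of exact fixed point sets in $L_p$ is an older subject. Ando [12] described the linear contractive projections. Beauzamy and Maurey [13], Davis and Enflo [14] and Enflo [15] studied nonlinear ones, and the description of nonexpansive retracts of $\ell_p^n$ by inequalities in two variables goes back to [14]. Baker and Pixley [16] showed that a relation preserved by a majority operation is determined by its projections on pairs of coordinates. An algorithm sees only approximate fixed points, so it needs a stable form of these facts with polynomial constants. To our knowledge, Theorem 1 is the first such result.

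The proof uses a $p$-harmonic function on a weighted tree. It exploits the difference between the $p$-mean and the arithmetic mean, an idea familiar from nonlinear harmonic measure; see Wolff [17] and Kaufman, Llorente and Wu [18].

## 2. Approximate Fixed Points in an $L_p$ Space

Unless stated otherwise,
$$1\le p<\infty,\qquad p\ne2,$$
and $X=L_p(\Omega,\mu)$ is the real Lebesgue space of a $\sigma$-finite measure. This includes $\ell_p^n$.

**Theorem 1.** *There exist $C_1\ge1$ and $\gamma\in(0,1)$, depending only on $p$, with the following property. Let $T:X\to X$ be nonexpansive, $R>0$ and $\eta\in[0,1]$.*

*(a) Let $S_1,\dots,S_n$, $n\ge3$, be a measurable partition of $\Omega$, and let $x\in X$. Assume that for each pair $\{i,j\}$ of distinct indices there is $y^{ij}\in B(x,R)$ such that*
$$y^{ij}=x\ \text{ on } S_i\cup S_j,\qquad \|y^{ij}-Ty^{ij}\|\le\eta R .$$
*Then*
$$\|x-Tx\|\le C_1n^3\eta^\gamma R.\tag{2}$$

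*(b) Let $y_1,y_2,y_3\in X$ have mutual distances at most $R$ and residuals at most $\eta R$. Then their pointwise median $x$ satisfies (2) with $n=3$.*

In $\ell_p^n$, part (a) says that approximate fixed points can be recognized two coordinates at a time. Part (b) does not depend on the dimension. The theorem is proved in Section 6.

**Example 1.** Both parts fail for $p=2$ and $p=\infty$, even with $\eta=0$. In $\ell_2^3$, the projection onto the plane $x_1+x_2+x_3=1$ fixes $e_1,e_2,e_3$ but not $0$. In $\ell_\infty^3$, the nonexpansive mapping
$$x\mapsto\big(x_1,\ x_2,\ (1+x_1+x_2)/2\big)$$
fixes $-e_1,-e_2,e_3/2$ but not $0$.

Some power of $n$ is needed in (2). To see this, take $T=0$ and $x=n^{-1/p}(1,\dots,1)$ in $\ell_p^n$, with $y^{ij}=x_ie_i+x_je_j$.

## 3. The Two-Coordinate Pinning Method

Fix a measurable partition $S_1,\dots,S_n$ of $\Omega$, $n\ge3$, and unit vectors $\varphi_k\in X$ such that $\varphi_k$ vanishes outside $S_k$. Let
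$$E=\operatorname{span}\{\varphi_1,\dots,\varphi_n\},$$
and write $x=\sum_kx_k\varphi_k$ for $x\in E$. The main case is $X=E=\ell_p^n$. Another is a space $E$ of step functions in $L_p[0,1]$.

Let $P_1,\dots,P_m:X\to X$ be nonexpansive. In this section we do not assume that $F\ne\emptyset$. For $i<j$ and $s,t\in\mathbb R$, define the nonexpansive pinning operator
$$\Pi_{ij}^{s,t}y=s\varphi_i+t\varphi_j+y\,1_{\Omega\setminus(S_i\cup S_j)}.$$

The algorithm has one parameter $\theta\in(0,1/6]$, where $1/\theta$ is an integer. Put
$$\Gamma=\theta\mathbb Z\cap[-1,1],\qquad N=\lceil\theta^{-1}\ln(1/\theta)\rceil .$$
For each $l$, each $i<j$ and each $(s,t)\in\Gamma^2$, perform the following run. Here $v_k$ denotes the computed, possibly inexact, value of $P_ly_k$.

*Initialization:* set $y_0=0$.

*Iterative step:* for $k=0,\dots,N-1$, set
$$y_{k+1}=\Pi_{ij}^{s,t}\big((1-\theta)v_k\big).\tag{3}$$

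*Test:* accept $(s,t)$ if
$$\|y_N\|\le6,\qquad\|y_N-v_N\|\le41\,\theta^{1/p}.\tag{4}$$

Let $A_{lij}\subset\mathbb R^2$ be the union of the squares $(s,t)+[-\theta,\theta]^2$ over the accepted points. Put $G_{lij}=A_{lij}$ if $p=1$, and $G_{lij}=\operatorname{conv}A_{lij}$ if $p>1$. The output is the compact set
$$K=\{x\in E\cap B(0,1):\ (x_i,x_j)\in G_{lij}\text{ for all }l\text{ and all }i<j\}.\tag{5}$$

**Theorem 2.** *There exists $C>0$, depending only on $p$, with the following property. Let $\varepsilon\in(0,1)$ and $\delta=(\varepsilon/n)^C$. The parameter $\theta$ can be chosen, in terms of $p$, $n$ and $\varepsilon$, so that the algorithm makes at most $m(n/\varepsilon)^C$ evaluations and, whenever every evaluation has an error of norm at most $\delta$,*
$$F_\delta\cap E\cap B(0,1)\subset K\subset F_\varepsilon.\tag{6}$$

The theorem is proved in Section 7. Balls of other radii are handled by scaling. Apart from evaluating the mappings, the algorithm uses only linear operations, norms and planar convex hulls. For $p>1$ it replaces a common fixed point problem in the unit ball of $\ell_p^n$ by polynomially many linear inequalities, each in at most two variables.

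## 4. Global Minimization

We return to problem (1). As in [4], the solution set is assumed to be bounded.

**Corollary 1.** *Let $X=E=\ell_p^n$, where $n\ge3$, $1\le p<\infty$ and $p\ne2$, and let $\emptyset\ne F\subset B(0,1)$. Let $K$ be given by Theorem 2. For every lower semicontinuous $f:X\to\mathbb R$, each minimizer $x_\varepsilon$ of $f$ on $K$ satisfies*
$$x_\varepsilon\in F_\varepsilon,\qquad f(x_\varepsilon)\le\inf(f,F).$$
*Every limit point of $x_\varepsilon$ as $\varepsilon\to0$ is a global solution of (1).*

**Proof.** The first assertion follows from $F\subset K\subset F_\varepsilon$. A limit point belongs to $F$ by continuity of the mappings, and it is optimal by lower semicontinuity. ∎

The bound counts evaluations of the mappings, not the work of minimizing $f$ on $K$. For $p>1$ and convex $f$, that last step is an explicit convex program. For general $f$ it can be hard, as it already is on a box.

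The next theorem shows that the restrictions on $p$ are necessary, and that the errors must be polynomially small in $n$.

**Theorem 3.** *Let $1\le p\le\infty$, $X=\ell_p^n$ and $f(x)=-\|x\|$. Consider an adaptive, possibly randomized, algorithm which makes at most $Q$ evaluations of an unknown nonexpansive mapping $T:X\to B(0,1)$. Assume that for every such $T$, and all permitted errors, it returns with probability at least $1/2$ a point $x$ with*
$$\|x-Tx\|\le1/5,\qquad f(x)\le\inf(f,\operatorname{Fix}T)+1/5.\tag{7}$$

*(a) If $p\in\{2,\infty\}$, then $Q+1\ge\frac12e^{n/8}$, even for exact evaluations.*

*(b) If $p<\infty$ and errors of norm up to $\eta\in(0,1/2]$ are permitted, then $Q+1\ge\frac12e^{n\eta^2/2}$.*

The theorem is proved in Section 8.

## 5. Auxiliary Results

Put $J(t)=\operatorname{sign}(t)|t|^{p-1}$, with $J(0)=0$. Since $p\ne2$, there are $u_0,u_1,u_2\in[-1,1]$ such that
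$$\sigma:=u_0+u_1+u_2\in(0,1),\qquad \beta:=-\big(J(u_0)+J(u_1)+J(u_2)\big)>0.\tag{8}$$
Indeed, we take $(u_0,u_1,u_2)$ to be

- $(1,-1/4,-1/4)$ if $p=1$;
- $(1,-b,-b)$ with $2^{-1/(p-1)}<b<1/2$ if $1<p<2$;
- $(-1,b,b)$ with $1/2<b<2^{-1/(p-1)}$ if $p>2$.

This is the only place where $p\neq 2$ is used. Define
$$h=\sigma/96,\qquad\kappa=h\sigma/2,\qquad\Lambda=\max\{1,\ \beta^{-1}(h/2)^{1-p}\}.\tag{9}$$

In a rooted tree, a vertex with children is called inner, and the other vertices are leaves. We write $v'\sim v$ for adjacent vertices. An edge joining depths $d-1$ and $d$ is given the weight $c(v,v')=\Lambda^d$. For a real function $g$ on the vertices, put
$$\mathcal Lg(v)=\sum_{v'\sim v}c(v,v')\,J\big(g(v')-g(v)\big).$$

**Lemma 1.** *Let $n\ge3$ and $a\in(0,1)$. There exist a finite tree with an inner root $o$, in which every inner vertex has three children, and positive functions $\alpha_1,\dots,\alpha_n$ on its vertices, such that:*

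*(i) $\alpha_k(o)=a$ for all $k$, and the depth $D$ of the tree is at most $1+3\kappa^{-1}\ln(n/a)$;*

*(ii) each leaf $v$ can be labeled by a pair $\{i,j\}$ of distinct indices so that $\alpha_k(v)\ge1$ for all $k\notin\{i,j\}$;*

*(iii) if $p>1$, then $\mathcal L\alpha_k(v)\le0$ for each $k$ and each inner $v$;*

*(iv) if $p=1$, then for each $k$ and each inner $v$, two children $v'$ of $v$ satisfy $\alpha_k(v')<\alpha_k(v)$.*

**Proof.** For $\alpha\in(0,\infty)^n$ define
$$\Phi(\alpha)=\sum_{I\subset\{1,\dots,n\},\ |I|=3}\ \prod_{k\in I}\alpha_k^{-1}.$$
We grow the tree from $\alpha(o)=(a,\dots,a)$, for which $1<\Phi(\alpha(o))\le(n/a)^3$. A vertex $v$ is declared a leaf if $\Phi(\alpha(v))\le1$. At most two coordinates of $\alpha(v)$ are then smaller than $1$, which gives (ii).

Suppose that $\alpha=\alpha(v)$ satisfies $\Phi(\alpha)>1$. Choose a random triple $I$ with probability $\Phi(\alpha)^{-1}\prod_{k\in I}\alpha_k^{-1}$, and let $\pi_k$ be the probability that $k\in I$. Then $0<\pi_k\le1$ and $\sum_k\pi_k=3$.

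A finite family of numbers in $(0,1]$ with sum at least $1/2$ has a subfamily with sum in $[1/2,1]$. Either one member is at least $1/2$, or we add members until the sum reaches $1/2$. Applying this twice, we partition $\{1,\dots,n\}$ into sets $H_0,H_1,H_2$ with
$$\lambda_q:=\sum_{k\in H_q}\pi_k\in[1/2,2],\qquad q=0,1,2.$$
Give $v$ three children $v_0,v_1,v_2$, and set
$$\alpha_k(v_\nu)=\alpha_k(1+\tau_{k\nu}),\qquad \tau_{k\nu}=\frac h{\lambda_q}\,u_{q+\nu}\quad(k\in H_q),\tag{10}$$
where $q+\nu$ is taken modulo $3$. Note that $|\tau_{k\nu}|\le2h$.

Fix $\nu$ and put $Z=\sum_{k\in I}\tau_{k\nu}$. Then $|Z|\le6h\le1$, and by (8) and (10),
$$\mathbb EZ=\sum_k\pi_k\tau_{k\nu}=h\sigma .$$
We have $\ln(1+\tau)\ge\tau-\tau^2$ for $|\tau|\le1/2$, and $e^{-Z}\le1-Z+Z^2$ for $|Z|\le1$. Therefore
$$\frac{\Phi(\alpha(v_\nu))}{\Phi(\alpha)}=\mathbb E\prod_{k\in I}(1+\tau_{k\nu})^{-1}\le e^{12h^2}\,\mathbb Ee^{-Z}\le e^{12h^2}(1-h\sigma+36h^2)\le e^{48h^2-h\sigma}=e^{-\kappa}.$$
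This holds for each of the three children. Hence the construction stops on every branch, and (i) follows.

For fixed $k\in H_q$, the three increments $\alpha_k(v_\nu)-\alpha_k$ are the numbers $u_0,u_1,u_2$ multiplied by $\alpha_kh/\lambda_q$. For $p=1$ two of them are negative, which gives (iv).

Let $p>1$ and let $v$ have depth $d$. By (8) and (9), the children contribute to $\mathcal L\alpha_k(v)$ the amount
$$-\Lambda^{d+1}\beta\,(\alpha_kh/\lambda_q)^{p-1}\le-\Lambda^d\alpha_k^{p-1}.$$
If $v$ has a parent, the $k$-th coordinate there is at most $\alpha_k/(1-2h)\le2\alpha_k$. So the parent contributes at most $\Lambda^d\alpha_k^{p-1}$. This proves (iii). ∎

The next lemma is the usual comparison principle.

**Lemma 2.** *Let $p>1$. Let $g_1,g_2$ be real functions on the vertices of this tree such that $\mathcal Lg_1=0$ and $\mathcal Lg_2\le0$ at the inner vertices, and $g_1\le g_2$ at the leaves. Then $g_1\le g_2$ everywhere.*

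**Proof.** Suppose that $\max(g_1-g_2)>0$. The maximum is not attained at a leaf. By connectedness, it is attained at an inner vertex $v$ with a neighbor where $g_1-g_2$ is smaller. Then $g_1(v')-g_1(v)\le g_2(v')-g_2(v)$ for all $v'\sim v$, and at least one of these inequalities is strict. Since $J$ is strictly increasing, $0=\mathcal Lg_1(v)<\mathcal Lg_2(v)\le0$, a contradiction. ∎

Put $r=\max\{2,p\}$. We use uniform convexity in the following form [19]. For $1<p<\infty$ there is $c_p>0$ such that, in every $L_p$ space and for every $\rho>0$,
$$\Big\|\frac{\xi+\xi'}2\Big\|\le\rho-c_p\rho^{1-r}\|\xi-\xi'\|^r\qquad\text{whenever }\|\xi\|,\|\xi'\|\le\rho.\tag{11}$$
The last lemma is a standard consequence; compare Bruck [20].

**Lemma 3.** *Let $p>1$, let $T:X\to X$ be nonexpansive, and let $y,y'\in B(0,7)$ have residuals at most $\eta\in(0,1]$. Then every point of the segment $[y,y']$ has residual at most $C_2\eta^{1/r}$, where $C_2\ge1$ depends only on $p$.*

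**Proof.** Let $w\in[y,y']$, $\bar w=(w+Tw)/2$ and $\rho=\|w-y\|+\eta\le15$. We have $\|Tw-y\|\le\rho$ and $\|Tw-y'\|\le\|w-y'\|+\eta$. By (11),
$$\|y-y'\|\le\|\bar w-y\|+\|\bar w-y'\|\le\|y-y'\|+2\eta-c_p15^{1-r}\|w-Tw\|^r.$$
The assertion follows. ∎

## 6. Proof of Theorem 1

By scaling we may assume that $R=1$. We may also assume that $\eta>0$, since the case $\eta=0$ follows by passing to the limit.

In case (b), set $n=3$, $y^{23}=y_1$, $y^{13}=y_2$ and $y^{12}=y_3$. The median of three numbers lies between any two of them, so $\|y^{ij}-x\|\le1$.

In both cases, for almost every $\omega$ there are indices $k,k'$ such that
$$y^{kj}(\omega)\le x(\omega)\ \text{ for all } j\ne k,\qquad y^{k'j}(\omega)\ge x(\omega)\ \text{ for all } j\ne k'.\tag{12}$$
In case (a), take $k=k'$ with $\omega\in S_k$. In case (b), take the indices of the largest and the smallest of $y_1(\omega),y_2(\omega),y_3(\omega)$. Put
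$$M=\max_{i<j}|y^{ij}-x|,\qquad\text{so that}\qquad\|M\|\le n^2.$$

Fix $a\in(0,1)$ and take the labeled tree of Lemma 1. Call a map $w$ from its vertices to $X$ *admissible* if $w(v)=y^{ij}$ at every leaf $v$ with label $\{i,j\}$. We construct an admissible $w$ such that
$$|w(o)-x|\le aM\quad\text{almost everywhere},\tag{13}$$
$$\|w(o)-Tw(o)\|\le C_3(6\Lambda)^D\eta^{1/r},\tag{14}$$
where $C_3$ depends only on $p$.

Observe first that if $\omega,k,k'$ are as in (12), then every admissible $w$ satisfies
$$x(\omega)-M(\omega)\alpha_{k'}(v)\le w(v)(\omega)\le x(\omega)+M(\omega)\alpha_k(v)\tag{15}$$
at every leaf $v$. If $k$ belongs to the label of $v$, the upper bound follows from (12). Otherwise $\alpha_k(v)\ge1$, and it follows from the definition of $M$. The lower bound is symmetric. To prove (13), it suffices to extend (15) to the root.

**The case $p>1$.** Let $Y$ be the $\ell_p$-sum of copies of $X$ indexed by the edges. It is again an $L_p$ space. Orient the edges and define
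$$\nabla w=\Big(c(v,v')^{1/p}\big(w(v')-w(v)\big)\Big)_{(v,v')}\in Y.$$
The functional $\|\nabla w\|^p$ is convex, continuous and coercive in the values of $w$ at the inner vertices. Since $X$ is reflexive, it has a minimizer $w$ among the admissible maps. Differentiating with respect to $w(v)$ at an inner vertex gives
$$\sum_{v'\sim v}c(v,v')\,J\big(w(v')-w(v)\big)=0\quad\text{almost everywhere}.$$

Thus, for almost every $\omega$, the function $g_1(v)=w(v)(\omega)$ satisfies $\mathcal Lg_1=0$ at the inner vertices. By Lemma 1(iii) and the homogeneity of $J$, the function $g_2=x(\omega)+M(\omega)\alpha_k$ satisfies $\mathcal Lg_2\le0$ there. Lemma 2 extends the upper bound in (15) to all vertices. Applied to $-g_1$ and $-x(\omega)+M(\omega)\alpha_{k'}$, it also extends the lower bound. This proves (13).

Let $W$ be the sum of all edge weights. Then
$$1\le W\le\sum_{d=1}^D(3\Lambda)^d\le2(3\Lambda)^D.\tag{16}$$
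Comparing $w$ with the admissible map equal to $x$ at every inner vertex, we get $\|\nabla w\|\le W^{1/p}$.

Define an admissible map $w'$ by $w'(v)=Tw(v)$ at the inner vertices. Since $T$ is nonexpansive and the values at the leaves have residuals at most $\eta$, every edge satisfies
$$\|w'(v')-w'(v)\|\le\|w(v')-w(v)\|+\eta .$$
Minkowski's inequality gives
$$\|\nabla w'\|\le\rho:=\|\nabla w\|+\eta W^{1/p}\le2W^{1/p}.$$
The map $(w+w')/2$ is admissible. By the minimality of $w$ and by (11) in $Y$,
$$\|\nabla w\|\le\rho-c_p\rho^{1-r}\|\nabla(w-w')\|^r .$$
Consequently,
$$\|\nabla(w-w')\|\le2c_p^{-1/r}\,W^{1/p}\eta^{1/r}.\tag{17}$$
The map $w-w'$ vanishes at the leaves, and all weights are at least $1$. Summing along a path from the root to a leaf, we obtain
$$\|w(o)-Tw(o)\|\le D\,\|\nabla(w-w')\|.$$
Together with (16), (17) and $D\le2^D$, this proves (14).

**The case $p=1$.** Working from the leaves to the root, let $w(v)$ be the pointwise median of $w(v_0),w(v_1),w(v_2)$, where $v_0,v_1,v_2$ are the children of $v$. Suppose that (15) holds at the children. By Lemma 1(iv), two of the three values $w(v_\nu)(\omega)$ satisfy the upper bound required at $v$, and so does their median. The same is true of the lower bound. Hence (15) holds at all vertices, and (13) follows.

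If $\bar t$ is the median of $t_0,t_1,t_2$, then for every real $t$,
$$|t-\bar t|\le\sum_\nu\big(|t-t_\nu|-|\bar t-t_\nu|\big).$$
Integrating this inequality and using nonexpansiveness, we get
$$\|Tw(v)-w(v)\|\le\sum_\nu\big(\|Tw(v)-w(v_\nu)\|-\|w(v)-w(v_\nu)\|\big)\le\sum_\nu\|Tw(v_\nu)-w(v_\nu)\|.$$
So the residual of $w(o)$ is at most $3^D\eta$, which implies (14).

**Completion of the proof.** Put $A=3\kappa^{-1}\ln(6\Lambda)$. By (13), (14) and Lemma 1(i), for every $a\in(0,1)$,
$$\|x-Tx\|\le2\|x-w(o)\|+\|w(o)-Tw(o)\|\le2an^2+6\Lambda C_3(n/a)^A\eta^{1/r}.$$
Let $\gamma=1/(r(A+1))$. If $n\eta^\gamma<1$, we take $a=n\eta^\gamma$ and obtain
$$\|x-Tx\|\le(2n^3+6\Lambda C_3)\eta^\gamma .$$
If $n\eta^\gamma\ge1$, then $\|x-Tx\|\le2\|x-y^{12}\|+\eta\le3\le3n\eta^\gamma$. In both cases (2) holds. ∎

## 7. Proof of Theorem 2

We first analyze the algorithm for a given $\theta$, assuming that all errors are at most $\theta^2$.

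**Step 1: $F_\theta\cap E\cap B(0,1)\subset K$.** Let $z$ belong to the set on the left. Fix $l$ and $i<j$, and choose $(s,t)\in\Gamma^2$ with $|s-z_i|\le\theta$ and $|t-z_j|\le\theta$. It suffices to show that $(s,t)$ is accepted. Write $P=P_l$, $\Pi=\Pi_{ij}^{s,t}$, $U=S_i\cup S_j$ and $V=\Omega\setminus U$.

The mapping $\Psi y=\Pi((1-\theta)Py)$ is a strict contraction with constant $1-\theta$. Let $y^*$ be its fixed point. Since
$$\|\Psi z-z\|\le\|(1-\theta)Pz-z\|+\|\Pi z-z\|\le4\theta,$$
we have
$$d:=\|y^*-z\|\le4,\qquad\|y^*\|\le5,\qquad\|Py^*-z\|\le d+\theta,\qquad\|Py^*\|\le6 .$$
On $U$ we have $y^*=s\varphi_i+t\varphi_j$, and on $V$ we have $y^*=(1-\theta)Py^*$. Hence
$$\|(y^*-z)1_U\|\le2\theta,\qquad\|(Py^*-y^*)1_V\|\le6\theta.\tag{18}$$
It follows that $\|(Py^*-z)1_V\|\ge d-8\theta$. Therefore
$$\|(Py^*-z)1_U\|^p\le(d+\theta)^p-\max\{d-8\theta,0\}^p\le9p\,5^{p-1}\theta\le20^p\theta .$$
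Combining this with (18), we get
$$\|y^*-Py^*\|\le8\theta+20\theta^{1/p}\le28\,\theta^{1/p}.$$

By (3), $\|y_{k+1}-y^*\|\le(1-\theta)\|y_k-y^*\|+\theta^2$. Thus
$$\|y_N-y^*\|\le5(1-\theta)^N+\theta\le6\theta .$$
We conclude that $\|y_N\|\le6$ and
$$\|y_N-v_N\|\le28\,\theta^{1/p}+12\theta+\theta^2\le41\,\theta^{1/p}.$$
So (4) holds, and $(s,t)$ is accepted.

**Step 2: points of $K$ have small residuals.** Let $(s',t')\in A_{lij}$. Take an accepted point $(s,t)$ whose square contains $(s',t')$, and let $y_N$ be the last iterate of its run. Put
$$y=y_N+(s'-s)\varphi_i+(t'-t)\varphi_j.$$
Then $\|y-y_N\|\le2\theta$, and by (3) and (4),
$$y=s'\varphi_i+t'\varphi_j\ \text{ on }S_i\cup S_j,\qquad\|y\|\le7,\qquad\|y-P_ly\|\le46\,\theta^{1/p}.\tag{19}$$

If $p>1$, every point of $G_{lij}$ is a convex combination of three points of $A_{lij}$, by Carathéodory's theorem. We form the same combination of the corresponding functions $y$ and apply Lemma 3 twice. This is permitted when $\theta$ is below a threshold depending only on $p$.

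Thus, for all $p$ under consideration, every $(s',t')\in G_{lij}$ has a function $y$ with the first two properties in (19) and with
$$\|y-P_ly\|\le\eta:=C_4\theta^{1/(pr^2)},$$
where $C_4$ depends only on $p$.

Now let $x\in K$ and fix $l$. For each $i<j$, take such a function for $(s',t')=(x_i,x_j)$. It agrees with $x$ on $S_i\cup S_j$ and belongs to $B(x,8)$. If $\eta\le1$, Theorem 1(a) with $R=8$ gives
$$\|x-P_lx\|\le8C_1n^3\eta^\gamma.\tag{20}$$

**Step 3: the parameters.** Take $\theta=1/\lceil(n/\varepsilon)^{C_5}\rceil$. Since $n/\varepsilon>3$, a sufficiently large $C_5$, depending only on $p$, meets all the smallness conditions above and makes the right-hand side of (20) at most $\varepsilon$. The number of evaluations is
$$m\binom n2(2/\theta+1)^2(N+1).$$
For a sufficiently large $C$, depending only on $p$, this is at most $m(n/\varepsilon)^C$, and $\delta=(\varepsilon/n)^C\le\theta^2$. In particular $F_\delta\subset F_\theta$. Steps 1 and 2 now give (6). ∎

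## 8. Proof of Theorem 3

Let $\zeta_1,\dots,\zeta_n$ be independent uniform random signs and put $z=n^{-1/p}\zeta$, so that $\|z\|=1$. In each case we define a reference mapping $T_0:X\to B(0,1/2)$ and a nonexpansive mapping $T_z:X\to B(0,1)$ with $T_zz=z$. Call $x$ *revealing* if $\|T_zx-T_0x\|$ exceeds the permitted error, which is zero in part (a). We bound the probability that a fixed $x$ is revealing, using Hoeffding's inequality [21]:
$$\mathbb P\Big(\sum_kb_k\zeta_k>t\Big)\le\exp\Big(-\frac{t^2}{2\sum_kb_k^2}\Big),\qquad t>0.$$

*Part (a), $p=2$.* We use the familiar ball with a hidden spike; compare [22]. Let $T_0$ and $T_z$ be the metric projections onto $B(0,1/2)$ and $\operatorname{conv}(B(0,1/2)\cup\{z\})$, respectively. They agree at $x$ if $\langle x-T_0x,z-T_0x\rangle\le0$. So $x$ can be revealing only if $\|x\|>1/2$ and $\langle x/\|x\|,z\rangle>1/2$. This has probability at most $e^{-n/8}$.

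In the remaining cases, put
$$T_0=0,\qquad T_zx=\max\{1-\|x-z\|,0\}\,z .$$

*Part (a), $p=\infty$.* If $x$ is revealing, then $\operatorname{sign}x_k=\zeta_k$ for all $k$. This has probability at most $2^{-n}\le e^{-n/8}$.

*Part (b).* Let $\xi_k$ be the point of $[-1,1]$ nearest to $n^{1/p}x_k$. By Jensen's inequality,
$$\|x-z\|\ge\frac1n\sum_k|\xi_k-\zeta_k|=1-\frac1n\sum_k\xi_k\zeta_k .$$
So $x$ is revealing with probability at most $e^{-n\eta^2/2}$.

An evaluation of $T_z$ at a point $x$ which is not revealing may be answered by $T_0x$, and we always answer in this way. Run the algorithm on $T_0$. Its queries and its output form at most $Q+1$ points, which are independent of $z$. If none of them is revealing, the run on $T_z$ with the same internal randomness is identical, and its output $x$ satisfies $\|T_zx\|\le1/2$. The first condition in (7) then gives $\|x\|\le7/10$, while the second requires $\|x\|\ge4/5$. So the algorithm fails.

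Hence the probability of success, averaged over $z$, is at most $(Q+1)e^{-n/8}$ in part (a) and at most $(Q+1)e^{-n\eta^2/2}$ in part (b). It is at least $1/2$ by assumption, and both bounds follow. ∎

## 9. Conclusions

In a real $L_p$ space with $1\le p<\infty$ and $p\ne2$, approximate fixed points of a nonexpansive self-mapping are stable, on bounded sets, under pointwise medians and under gluing along pairs of cells. In $\ell_p^n$, it follows that polynomially many inexact feasibility-seeking runs, each with two pinned coordinates, determine the whole bounded solution set of a common fixed point problem in the sense of (6). Global minimization then needs no further access to the mappings, whether or not the objective is convex. This is impossible for $p=2$ and $p=\infty$.

The exponents produced by our proof are large, and they deteriorate as $p$ approaches $2$. We have not determined their optimal values, nor whether Theorem 1 extends to complex or vector-valued $L_p$ spaces.

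## References

1. Banach, S. Sur les opérations dans les ensembles abstraits et leur application aux équations intégrales. *Fund. Math.* **1922**, *3*, 133–181.
2. Ostrowski, A.M. The round-off stability of iterations. *Z. Angew. Math. Mech.* **1967**, *47*, 77–81.
3. Butnariu, D.; Reich, S.; Zaslavski, A.J. Convergence to fixed points of inexact orbits of Bregman-monotone and of nonexpansive operators in Banach spaces. In *Fixed Point Theory and Its Applications*; Yokohama Publishers, 2006; pp. 11–32.
4. Zaslavski, A.J. Superiorization with a projected subgradient algorithm on the solution sets of common fixed point problems. *Mathematics* **2023**, *11*, 4536.
5. Censor, Y.; Zaslavski, A.J. Strict Fejér monotonicity by superiorization of feasibility-seeking projection methods. *J. Optim. Theory Appl.* **2015**, *165*, 172–187.
6. Barshad, K.; Censor, Y. Strong convergence, perturbation resilience and superiorization of Generalized Modular String-Averaging with infinitely many input operators. arXiv:2603.14270, 2026.
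7. Barshad, K.; Censor, Y. A new theorem of alternatives leading to sufficient conditions for the superiorization guarantee question of Dynamic String-Averaging in the inconsistent case. arXiv:2607.26489, 2026.
8. Chen, X.; Li, Y.; Yannakakis, M. Computing a fixed point of contraction maps in polynomial queries. *J. ACM* **2025**, *72*, 25.
9. Haslebacher, S.; Lill, J.; Schnider, P.; Weber, S. Query-efficient fixpoints of $\ell_p$-contractions. arXiv:2503.16089, 2025.
10. Polynomial-time fixed-point computation in every fixed $\ell_p$ norm. Preprint, arXiv:2612.20066, 2026.
11. Diakonikolas, J.; Guzmán, C.; Martínez-Rubio, D. Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps. arXiv:2612.31196, 2026.
12. Ando, T. Contractive projections in $L_p$ spaces. *Pacific J. Math.* **1966**, *17*, 391–405.
13. Beauzamy, B.; Maurey, B. Points minimaux et ensembles optimaux dans les espaces de Banach. *J. Funct. Anal.* **1977**, *24*, 107–139.
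14. Davis, W.J.; Enflo, P. Contractive projections on $\ell_p$ spaces. In *Analysis at Urbana I*; London Math. Soc. Lecture Note Ser. 137; Cambridge University Press, 1989.
15. Enflo, P. Contractive projections onto subsets of $L^p$-spaces. In *Function Spaces*; Lecture Notes in Pure and Appl. Math. 136; Dekker, 1992.
16. Baker, K.A.; Pixley, A.F. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.* **1975**, *143*, 165–174.
17. Wolff, T.H. Gap series constructions for the $p$-Laplacian. *J. Anal. Math.* **2007**, *102*, 371–394.
18. Kaufman, R.; Llorente, J.G.; Wu, J.-M. Nonlinear harmonic measures on trees. *Ann. Acad. Sci. Fenn. Math.* **2003**, *28*, 279–302.
19. Hanner, O. On the uniform convexity of $L^p$ and $l^p$. *Ark. Mat.* **1956**, *3*, 239–244.
20. Bruck, R.E. On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces. *Israel J. Math.* **1981**, *38*, 304–314.
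21. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **1963**, *58*, 13–30.
22. Brieden, A.; Gritzmann, P.; Kannan, R.; Klee, V.; Lovász, L.; Simonovits, M. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* **2001**, *48*, 63–105.
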